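# Counterexample and Short Corrected Convergence Proof for a Distributed Primal-Dual Algorithm with Coupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Gong and Zhang proposed a primal-dual algorithm for convex problems with coupled constraints over time-varying directed networks. Their main theorem asserts that its iterates converge to a saddle point. A scalar example shows that this is false as stated. Under their assumptions, including their Lipschitz condition on the gradients, we give a short proof of a corrected theorem: the iterates converge to a saddle point if and only if every primal cluster point is optimal. This holds, for instance, when the objective is strictly convex. Their rate theorem follows from the same inequality, without strict convexity. If the ball that confines the inequality multipliers has radius strictly larger than their norm at some dual solution, then suitable running averages of the iterates converge to a saddle point, again without strict convexity. The analysis uses only the largest distance of an agent from a test point as a Lyapunov function.

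**Keywords** Distributed optimization · Coupled constraints · Gradient tracking · Saddle points · Convergence

## 1 Introduction

In distributed optimization, each of $m$ agents knows one part of a problem and communicates only with its neighbors. We consider

$$
\min_{x\in\mathcal X}\ f(x)=\sum_{i=1}^m f_i(x)\qquad\text{s.t.}\qquad h(x)=\sum_{i=1}^m h_i(x)\in\mathcal K, \tag{DCOP}
$$

where $\mathcal X\subset\mathbb R^n$, $\mathcal K=\mathbb R^p_-\times\{0_q\}$, and the functions $f_i,h_i$ are private to agent $i$.

Gong and Zhang [7] combine projected primal-dual steps with gradient tracking. Their main result [7, Theorem 4.1] states that, for smooth convex data satisfying Slater's condition, all agents converge to a saddle point of the Lagrangian. **This statement is false, so it cannot be proved at its stated strength.** We give a counterexample and prove a corrected version.

### 1.1 Motivations

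Two observations guide the paper. First, with identical agents the algorithm can reduce to the Arrow–Hurwicz method [3], which circles around the saddle point of a bilinear function. One must therefore restrict the problem or average the iterates.

Second, the agents need not be analyzed through a weighted mean. Up to small errors, *each* agent takes a projected step for the *global* Lagrangian, with a step-size comparable to the nominal one. Row-stochastic mixing cannot increase the largest distance of the agents from a given point. The centralized argument can thus be applied directly to that largest distance.

### 1.2 Related Work

The communication scheme of [7] is that of the push-pull and TV-$\mathcal{AB}$ methods [18, 20]. A projected variant with constant steps is studied in [1]. Coupled constraints with strongly convex objectives and doubly stochastic weights are treated in [8]. The closest analyses are [7] itself and [10], which concerns a different push-pull method, for local constraints and with diminishing steps. Both rely on limits of matrix products and absolute probability sequences. Our proof needs neither, and it also dispenses with the state transformation of [7].

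Its ingredients have precedents. Maximum distances are used for distributed fixed point problems in [5], and the mixing estimate is standard [12, 13]. The failure of the centralized method on bilinear functions is classical; see [9]. Our sufficient condition (S) below is a stability condition of the kind studied by Gol'shtein [6] and Maistrovskii [11]. Lemma 4.3(b) adapts a familiar argument for slowly moving sequences (cf. [2]), and limits are identified by Opial's argument [16]. Centralized averaging goes back to [4, 15, 17]; see [14] for estimates of constraint violation.

We obtain three results. All use the assumptions of [7], including its Lipschitz condition (3.6).

1. Theorem 4.1 gives a necessary and sufficient condition for convergence of the iterates. Strict convexity of $f$ is sufficient.
2. Theorem 4.2 is the rate theorem of [7], with the same conclusion.
3. Theorem 4.3 gives convergence to a saddle point for averages that the agents can compute. It requires only that the multiplier radius be strictly large enough.

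Sections 2 and 3 describe the setting and the algorithm. Section 4 proves the theorems, Section 5 contains the counterexamples, and Section 6 concludes. The appendices prove the network estimates. The only optimization result we import is Lagrangian duality.

## 2 Preliminaries

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean, and $P_\Omega$ is the projection onto $\Omega$. For a family $\mathbf u=(u_1,\dots,u_m)$ of vectors and an $m\times m$ matrix $M$, put

$$
(M\mathbf u)_i=\sum_jM_{ij}u_j,\qquad \operatorname{diam}\mathbf u=\max_{i,j}\|u_i-u_j\|,\qquad \|\mathbf u\|_1=\sum_i\|u_i\|.
$$

The letter $C$ denotes positive constants that may change from line to line. They do not depend on the iteration, the agent, or the test point $w$.

### 2.2 Assumptions and Saddle Point Problem

Let $\mathcal E(k)$ be the edge set of the network at time $k$. The following assumptions are those of [7].

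**Assumption 2.1** For some integer $B_0\ge1$, the union of any $B_0$ consecutive graphs is strongly connected.

**Assumption 2.2** The matrices $A(k)=[a_{ij}(k)]$ are row-stochastic, and the matrices $B(k)=[b_{ij}(k)]$ are column-stochastic. Each $\mathcal E(k)$ contains all self-loops. For some $\eta\in(0,1)$, we have $a_{ij}(k),b_{ij}(k)\ge\eta$ whenever $(i,j)\in\mathcal E(k)$.

**Assumption 2.3** The set $\mathcal X$ is nonempty, compact and convex. Each $f_i$ and the first $p$ components of each $h_i$ are convex and continuously differentiable on $\mathcal X$. The other components of $h_i$ are affine.

**Assumption 2.4** Some $x\in\operatorname{ri}\mathcal X$ satisfies $h(x)\in\operatorname{ri}\mathcal K$.

Let $\mathcal L_i(x,\lambda)=f_i(x)+\lambda^\top h_i(x)$ and $\mathcal L=\sum_i\mathcal L_i$, where $\lambda=(\lambda^I,\lambda^E)\in\mathcal K^\circ=\mathbb R^p_+\times\mathbb R^q$. A *saddle point* is a pair $(x^*,\lambda^*)\in\mathcal X\times\mathcal K^\circ$ with

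$$
\mathcal L(x^*,\lambda)\le \mathcal L(x^*,\lambda^*)\le\mathcal L(x,\lambda^*)\qquad\forall (x,\lambda)\in\mathcal X\times\mathcal K^\circ .
$$

Under Assumptions 2.3 and 2.4, the saddle points form a nonempty product $X^*\times Q^*$, where $X^*$ is the solution set of (DCOP). On this product $\mathcal L$ equals the optimal value $f^*$ [19, Theorems 28.2 and 28.3].

As in [7], fix a radius $r>0$ so large that

$$
Q^*\subseteq Q:=\{\lambda\in\mathcal K^\circ:\|\lambda^I\|\le r\},
$$

and put $W=\mathcal X\times Q$. For $w=(x,\lambda)$ and $w'=(x',\lambda')$, define

$$
F_i(w)=\big(\nabla_x\mathcal L_i(x,\lambda),-h_i(x)\big),\qquad F=\sum_iF_i,\qquad \Gamma(w',w)=\mathcal L(x',\lambda)-\mathcal L(x,\lambda').
$$

The gap $\Gamma(\cdot,w)$ is convex, and it is nonnegative when $w$ is a saddle point.

**Lemma 2.1**

(a) $\langle F(w'),w'-w\rangle\ge\Gamma(w',w)$ for all $w,w'\in W$.

(b) Let $\bar w=(\bar x,\bar\lambda)\in X^*\times\mathcal K^\circ$ and $\lambda^*\in Q^*$. If $\Gamma(\bar w,(x,\lambda^*))\le0$ for all $x\in\mathcal X$, then $\bar w$ is a saddle point.

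*Proof* For (a), add the relations

$$
\langle\nabla_x\mathcal L(x',\lambda'),x'-x\rangle\ge\mathcal L(x',\lambda')-\mathcal L(x,\lambda'),\qquad -h(x')^\top(\lambda'-\lambda)=\mathcal L(x',\lambda)-\mathcal L(x',\lambda').
$$

For (b), we have $\mathcal L(\bar x,\lambda)\le\mathcal L(\bar x,\lambda^*)\le\mathcal L(x,\bar\lambda)$ for all $(x,\lambda)\in\mathcal X\times\mathcal K^\circ$. Take $x=\bar x$, and then $\lambda=\bar\lambda$. □

## 3 The Distributed Algorithm

### 3.1 Primal-Dual Iteration

Write $w_i^k=(x_i^k,\lambda_i^k)$, and combine the two trackers of [7] into $g_i^k=(z_i^k,-y_i^k)$. Algorithm 1 of [7] starts from $g_i^0=F_i(w_i^0)$ and performs

$$
\begin{aligned}
w_i^{k+1}&=P_W(u_i^k-\alpha_kg_i^k),\qquad u_i^k=\sum_ja_{ij}(k)w_j^k,\\
g_i^{k+1}&=\sum_jb_{ij}(k)g_j^k+F_i(w_i^{k+1})-F_i(w_i^k).
\end{aligned}\tag{3.1}
$$

**Assumption 3.1** The step-sizes satisfy $\alpha_k\ge0$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

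**Assumption 3.2** Each $\nabla_x\mathcal L_i(\cdot,\lambda)$ is Lipschitz on $\mathcal X$, uniformly in $\lambda\in Q$.

Assumption 3.2 is imposed in [7, (3.6)]. It is presented there as a consequence of Assumption 2.3, which it is not, so we list it separately (see Example 5.2). Since $\nabla h_i$ is bounded on $\mathcal X$, it makes every $F_i$ Lipschitz on $W$.

**Remark 3.1** In [7], $\lambda_i^0$ may lie in $\mathcal K^\circ\setminus Q$. Our proofs use only two properties of the initial state: $w_i^0\in W$, and $\sum_ig_i^0=\sum_iF_i(w_i^0)$. Both hold after the first step. Restarting the clock there if necessary, we assume $w_i^0\in W$. The omitted step affects only the constant in Theorem 4.2.

### 3.2 Running Averages

Define probability vectors $v^k$ by $v_i^0=1/m$ and $v^{k+1}=B(k)v^k$. By Lemma C.1, there is $\delta>0$ such that

$$
\delta\le v_i^k\le1\qquad\text{for all } i,k. \tag{3.2}
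$$

For Theorem 4.3 only, the agents also compute, from $S_i^0=0$ and $T_i^0=0$,

$$
S_i^{k+1}=\sum_ja_{ij}(k)S_j^k+\alpha_kv_i^kw_i^k,\qquad T_i^{k+1}=\sum_ja_{ij}(k)T_j^k+\alpha_kv_i^k. \tag{3.3}
$$

These quantities do not feed back into (3.1). With $\tau_k=\sum_{l<k}\alpha_l$, induction gives $T_i^k\ge\delta\tau_k$. Once $\tau_k>0$, agent $i$ may output

$$
\hat w_i^k=(\hat x_i^k,\hat\lambda_i^k)=S_i^k/T_i^k .
$$

## 4 Convergence Analysis

Assumptions 2.1–2.4, 3.1 and 3.2 hold throughout this section. Our Lyapunov function is

$$
V_k(w)=\max_i\|w_i^k-w\|^2 .
$$

We also use

$$
D_k=\operatorname{diam}\mathbf w^k,\qquad G_k=\max_i\|g_i^k\|,\qquad e_i^k=g_i^k-v_i^k\sum_jF_j(w_j^k),\qquad E_k=\|\mathbf e^k\|_1 .
$$

The equality multipliers are not bounded a priori. We therefore fix a saddle point $w^\circ$ and measure errors against the nondecreasing sequence

$$
R_k=\Big(1+\max_{l\le k}V_l(w^\circ)\Big)^{1/2}.
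$$

**Lemma 4.1** We have $G_k\le CR_k$ and $D_k+E_k\le\varepsilon_kR_k$, where $\sum_k\varepsilon_k^2<\infty$.

*Proof* See Appendix A. □

**Lemma 4.2** The sequences $w_i^k$ and $g_i^k$ are bounded, and $D_k\to0$. There is a summable sequence $\sigma_k\ge0$ such that

$$
\|w_i^{k+1}-w\|^2\le\sum_ja_{ij}(k)\|w_j^k-w\|^2-2\alpha_kv_i^k\,\Gamma(w',w)+\sigma_k(1+\|w\|) \tag{4.1}
$$

for all $i$ and $k$, all $w\in W$, and all $w'\in\operatorname{conv}\{w_1^k,\dots,w_m^k\}$.

*Proof* See Appendix B. □

From now on, $w^k=(x^k,\lambda^k)$ is any point of $\operatorname{conv}\{w_1^k,\dots,w_m^k\}$. It may be the iterate of one agent or the weighted mean used in [7]. By Lemma 4.2, $w_i^k-w^k\to0$ and $V_k(w)-\|w^k-w\|^2\to0$. Taking the maximum over $i$ in (4.1) gives

$$
V_{k+1}(w)\le V_k(w)-2\delta\alpha_k\Gamma(w^k,w)+\sigma_k(1+\|w\|)\qquad\text{whenever }\Gamma(w^k,w)\ge0. \tag{4.2}
$$

**Lemma 4.3**

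(a) For every saddle point $w^*$, the sequence $\|w^k-w^*\|$ converges, and $\sum_k\alpha_k\Gamma(w^k,w^*)<\infty$.

(b) If $w\in W$ and $\|w^k-w\|$ converges, then $\Gamma(\bar w,w)\le0$ for every cluster point $\bar w$ of $\{w^k\}$.

*Proof* (a) The nonnegative sequence $V_k(w^*)+(1+\|w^*\|)\sum_{l\ge k}\sigma_l$ decreases by at least $2\delta\alpha_k\Gamma(w^k,w^*)\ge0$ at step $k$, by (4.2). Both claims follow.

(b) Suppose that $\Gamma(\bar w,w)>0$. Choose $\gamma,\varrho>0$ such that $\Gamma(\cdot,w)\ge\gamma$ at all points of $W$ within distance $2\varrho$ of $\bar w$. Let $G>0$ bound all $G_k$. Since $\bar w\in W$, (3.1) gives

$$
V_{k+1}(\bar w)^{1/2}\le V_k(\bar w)^{1/2}+G\alpha_k .
$$

There are arbitrarily large $s$ with $V_s(\bar w)^{1/2}\le\varrho$. For such an $s$, let $t\ge s$ be the first index with $G\sum_{k=s}^t\alpha_k>\varrho$. Then $\|w^k-\bar w\|\le2\varrho$ for $s\le k\le t$. Summing (4.2) over these $k$ yields

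$$
V_{t+1}(w)\le V_s(w)-\frac{2\delta\gamma\varrho}{G}+(1+\|w\|)\sum_{k\ge s}\sigma_k .
$$

As $s\to\infty$, this contradicts the convergence of $V_k(w)$. □

We can now state the corrected form of [7, Theorem 4.1].

**Theorem 4.1** Under Assumptions 2.1–2.4, 3.1 and 3.2, the sequences $\{(x_i^k,\lambda_i^k)\}$ converge to a common saddle point if and only if every cluster point of $\{x^k\}$ solves (DCOP). They do so from every initial point if

> **(S)** for some $\lambda^*\in Q^*$, every minimizer of $\mathcal L(\cdot,\lambda^*)$ over $\mathcal X$ solves (DCOP).

In particular, they do so if $f$ is strictly convex on $\mathcal X$.

*Proof* Necessity is clear. For sufficiency, suppose that all cluster points of $\{x^k\}$ lie in $X^*$, and fix $\lambda^*\in Q^*$.

*Step 1: $x^k$ converges.* Let $\bar x$ and $x'$ be cluster points. Apply Lemma 4.3(a) to the saddle points $(\bar x,\lambda^*)$ and $(x',\lambda^*)$. It follows that $\|x^k-\bar x\|^2-\|x^k-x'\|^2$ converges. Along two subsequences, its limit is $-\|\bar x-x'\|^2$ and $\|\bar x-x'\|^2$. Hence $x'=\bar x$, and $x^k\to\bar x$.

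*Step 2: $w^k$ converges to a saddle point.* By Step 1 and Lemma 4.3(a), $\|\lambda^k-\lambda^*\|$ converges. Hence $\|w^k-(x,\lambda^*)\|$ converges for *every* $x\in\mathcal X$. Let $\bar w=(\bar x,\bar\lambda)$ be a cluster point of $\{w^k\}$. Lemma 4.3(b) gives $\Gamma(\bar w,(x,\lambda^*))\le0$ for all $x\in\mathcal X$, so $\bar w$ is a saddle point by Lemma 2.1(b). Then $\|w^k-\bar w\|$ converges, and its limit must be $0$. Thus $w_i^k\to\bar w$ for all $i$.

*Step 3: (S) is sufficient.* Take $\lambda^*$ from (S) and $x^*\in X^*$. By Lemma 4.3 with $w=(x^*,\lambda^*)$, every cluster point $(\bar x,\bar\lambda)$ satisfies

$$
\mathcal L(\bar x,\lambda^*)\le\mathcal L(x^*,\bar\lambda)\le f^*=\min_{\mathcal X}\mathcal L(\cdot,\lambda^*).
$$

So $\bar x\in X^*$ by (S). Finally, if $f$ is strictly convex, then $x^*$ is the only minimizer of $\mathcal L(\cdot,\lambda^*)$, and (S) holds. □

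The next result is [7, Theorem 4.2]. It does not require (S).

**Theorem 4.2** Under Assumptions 2.1–2.4, 3.1 and 3.2, for each saddle point $w^*=(x^*,\lambda^*)$ there is a constant $M$ with the following property. Whenever $\sum_{k=s}^t\alpha_k>0$, the average $(\tilde x,\tilde\lambda)=\sum_{k=s}^t\alpha_kw^k\big/\sum_{k=s}^t\alpha_k$ satisfies

$$
0\le\mathcal L(\tilde x,\lambda^*)-\mathcal L(x^*,\tilde\lambda)\le\frac{M}{\sum_{k=s}^t\alpha_k}. \tag{4.3}
$$

If $\alpha_k=c/k^{1/2+\beta}$ for $k\ge1$, with $c>0$ and $\beta\in(0,1/2)$, and if $s=\lfloor t/2\rfloor\ge1$, then this bound is at most $2M/\big(c(t+1)^{1/2-\beta}\big)$.

*Proof* Take $M=\sum_k\alpha_k\Gamma(w^k,w^*)$, which is finite by Lemma 4.3(a), and apply Jensen's inequality. In the special case, the denominator has at least $(t+1)/2$ terms, each at least $c(t+1)^{-1/2-\beta}$. □

The gap in (4.3) can vanish at infeasible points, as it does in Example 5.1. The averages (3.3) satisfy a stronger estimate, and they converge without (S).

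**Theorem 4.3** Let Assumptions 2.1–2.4, 3.1 and 3.2 hold, and suppose that $\|(\lambda^*)^I\|<r$ for some $\lambda^*\in Q^*$. Then the averages $\hat w_i^k$, $i=1,\dots,m$, converge to a common saddle point, and

$$
|f(\hat x_i^k)-f^*|+\operatorname{dist}\big(h(\hat x_i^k),\mathcal K\big)\le C/\tau_k. \tag{4.4}
$$

*Proof* *Step 1: a gap bound.* For fixed $i$ and $k$, put

$$
\pi_{jl}=[A(k-1)\cdots A(l+1)]_{ij}\,\alpha_lv_j^l\in[0,\alpha_l],\qquad l<k.
$$

Unrolling (3.3) gives $S_i^k=\sum_{j,l}\pi_{jl}w_j^l$ and $T_i^k=\sum_{j,l}\pi_{jl}$. Unroll (4.1) in the same way, taking $w'=w_j^l$ for agent $j$ at time $l$. This gives

$$
0\le V_0(w)-2\sum_{j,l}\pi_{jl}\Gamma(w_j^l,w)+(1+\|w\|)\sum_l\sigma_l .
$$

By Jensen's inequality and $T_i^k\ge\delta\tau_k$,

$$
\Gamma(\hat w_i^k,w)\le C(1+\|w\|^2)/\tau_k\qquad\forall w\in W. \tag{4.5}
$$

*Step 2: proof of (4.4).* Fix $x^*\in X^*$. Put $\kappa=r-\|(\lambda^*)^I\|>0$ and $d=\operatorname{dist}(h(\hat x_i^k),\mathcal K)$. A suitable multiple $\mu$ of $P_{\mathcal K^\circ}(h(\hat x_i^k))$ satisfies $\mu\in\mathcal K^\circ$, $\|\mu\|\le\kappa$ and $\mu^\top h(\hat x_i^k)=\kappa d$. Then $\lambda^*+\mu\in Q$, and the saddle point inequalities give

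$$
\kappa d\le\Gamma\big(\hat w_i^k,(x^*,\lambda^*+\mu)\big),\qquad -\|\lambda^*\|d\le f(\hat x_i^k)-f^*\le\Gamma\big(\hat w_i^k,(x^*,0)\big).
$$

Now apply (4.5).

*Step 3: convergence.* The averages are bounded. By (4.4), (4.5) and Lemma 2.1(b), their cluster points are saddle points. Let $\bar w$ and $\bar w'$ be two of them, possibly belonging to different agents. The function $\psi(w)=\|w-\bar w\|^2-\|w-\bar w'\|^2$ is affine. By Lemma 4.3(a), $\psi(w_j^l)$ has a limit as $l\to\infty$, and this limit does not depend on $j$. Since $\pi_{jl}\le\alpha_l$ and $T_i^k\to\infty$, every $\psi(\hat w_i^k)$ has the same limit. Hence $\psi(\bar w)=\psi(\bar w')$, which means $\bar w=\bar w'$. □

## 5 Counterexamples

### 5.1 Failure of Convergence of the Iterates

**Example 5.1** Let $m$ be arbitrary, and take

$$
\mathcal X=[-1,1],\qquad f_i(x)=-x,\qquad h_i(x)=x,
$$

with either $\mathcal K=\{0\}$ or $\mathcal K=\mathbb R_-$. Use any admissible step-sizes and any admissible network with doubly stochastic $B(k)$. All assumptions of Sections 2 and 3 hold. The Lagrangian is $m(\lambda-1)x$, and its only saddle point is $w^*=(0,1)$.

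Start all agents at the same point $w^0\in W\setminus\{w^*\}$. By induction they share one iterate $w^k$, and $g_i^k=(\lambda^k-1,-x^k)$. This vector is orthogonal to $w^k-w^*$ and has the same length. Therefore

$$
\|w^k-\alpha_kg_i^k-w^*\|^2=(1+\alpha_k^2)\|w^k-w^*\|^2 .
$$

If $\mathcal K=\{0\}$, or if $r>1$, then $W$ contains a disc of some radius $\varrho>0$ about $w^*$. The projection either fixes a point or sends it to the boundary of $W$. Hence

$$
\|w^k-w^*\|\ge\min\{\|w^0-w^*\|,\varrho\}>0\qquad\text{for all }k.
$$

This disproves [7, Theorem 4.1].

In the remaining case, $\mathcal K=\mathbb R_-$ and $r=1$, the infeasible point $(1,1)$ is a fixed point of the iteration. So the strict inequality in Theorem 4.3 cannot be omitted.

**Remark 5.1** Step 3 of the proof in [7] infers convergence of the iterates from the vanishing of $\Gamma(w^k,w^*)$. In Example 5.1, $\Gamma(\cdot,w^*)$ is identically zero. Step 1 of that proof also uses the claim that a row-stochastic matrix is nonexpansive in the Frobenius norm, which fails in general. The function $V_k$ avoids this second difficulty.

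### 5.2 The Role of the Lipschitz Condition

The following example is not needed for the proofs. It shows that (4.3) can fail without Assumption 3.2.

**Example 5.2** Take $m=2$, $\mathcal X=[-1,1]$, $f_1=f$ and $f_2=0$. Take the trivial equality constraint $h_i\equiv0$ and $\lambda_i^0=0$, so that the multipliers stay zero. Let

$$
A(k)=\mathbf 1a^\top,\qquad B(k)=b\mathbf 1^\top,\qquad a=(\tfrac34,\tfrac14)^\top,\qquad b=(\tfrac14,\tfrac34)^\top .
$$

The weighted mean of [7] is then $x^k=\frac34x_1^k+\frac14x_2^k$.

For $\nu\ge1$, put $\xi_\nu=2^{-\nu}$, $s_\nu=32^{-\nu}$ and $\omega_\nu=4^{-\nu-1}s_\nu$. Let $f(0)=0$, and define the continuous nondecreasing function $f'$ as follows:

- $f'=0$ on $(-\infty,0]$, and $f'=\frac14$ on $[\frac12,\infty)$;
- $f'=4^{-\nu-1}$ on $[\xi_{\nu+1},\xi_\nu-\omega_\nu]$;
- $f'$ is affine on $[\xi_\nu-\omega_\nu,\xi_\nu]$, with $f'(\xi_\nu)=4^{-\nu}$.

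Then $f^*=0$ and $f(\xi_{\nu+1})\ge8^{-\nu-2}$.

Say that the system *rests at* $\xi$ if $x_1=x_2=\xi$ and the primal tracker is $z=f'(\xi)b$. Two zero steps bring it to rest at the current mean. All steps below are small enough that the projection is inactive. From rest at $\xi$, a step $\alpha$ moves $x_1$ to $\xi-\frac14\alpha f'(\xi)$ and the mean to $\xi-\frac38\alpha f'(\xi)$.

For $\xi=\xi_\nu$ and $\alpha=s_\nu$, this step gives $f'(x_1)=\frac14f'(\xi_\nu)$, and hence $a^\top z=-\frac3{16}f'(\xi_\nu)$. A further step $2s_\nu$ returns the mean to $\xi_\nu$. Thus the cycle of steps $(s_\nu,2s_\nu,0,0)$ returns the system to rest at $\xi_\nu$, and the mean stays above $\xi_{\nu+1}$ throughout.

Start at $\xi_1$ with two zero steps. In stage $\nu$, run the cycle $512^\nu$ times. These steps have sum $3\cdot16^\nu$, and their squares have sum $5\cdot2^{-\nu}$. Then move to rest at $\xi_{\nu+1}$ by finitely many triples $(\alpha,0,0)$. Since $f'\ge4^{-\nu-1}$ on the way, the sum of these steps is bounded in terms of $\nu$ alone. Taking them small makes the sum of their squares at most $2^{-\nu}$.

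Assumptions 2.1–2.4 and 3.1 hold. But averaging over the cycles of stage $\nu$ in (4.3) would give $M\ge3\cdot16^\nu\cdot8^{-\nu-2}$ for every $\nu$, which is impossible.

## 6 Conclusions

The convergence theorem of [7] fails for general convex problems. Under the assumptions of [7], including the Lipschitz condition, it holds exactly when the primal cluster points are optimal, and in particular under (S). If the multiplier radius is strictly large enough, it holds without (S) for the averages (3.3). These statements and the rate theorem all follow from inequality (4.1).

## A Proof of Lemma 4.1

Put $\Delta_i^k=F_i(w_i^{k+1})-F_i(w_i^k)$ and $H_k=\max_i\|w_i^{k+1}-w_i^k\|$. By (3.1),

$$
\mathbf w^{k+1}=A(k)\mathbf w^k+\boldsymbol\chi^k,\qquad \mathbf e^{k+1}=B(k)\mathbf e^k+\boldsymbol\zeta^k,
$$

where $\chi_i^k=w_i^{k+1}-u_i^k$ and $\zeta_i^k=\Delta_i^k-v_i^{k+1}\sum_j\Delta_j^k$.

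Since $u_i^k\in W$, we have $\|\chi_i^k\|\le\alpha_kG_k$. The families $\mathbf e^0$ and $\boldsymbol\zeta^k$ sum to zero, and $\|\boldsymbol\zeta^k\|_1\le CH_k$ by the Lipschitz property. Unrolling both recursions and using Lemma C.1 gives

$$
D_k\le C\rho^k+C\sum_{l<k}\rho^{k-1-l}\alpha_lG_l,\qquad E_k\le C\rho^k+C\sum_{l<k}\rho^{k-1-l}H_l. \tag{A.1}
$$

For $l<k$ we have $H_l\le2R_k$. Hence $E_k\le CR_k$, and

$$
G_k\le E_k+\sum_j\|F_j(w_j^k)\|\le CR_k .
$$

Now divide (A.1) by $R_k$, recalling that $1\le R_l\le R_k$. Convolution with the summable sequence $\{\rho^k\}$ maps $\ell^2$ into $\ell^2$. The first inequality therefore gives $\{D_k/R_k\}\in\ell^2$. Since $H_k\le D_k+\alpha_kG_k$, also $\{H_k/R_k\}\in\ell^2$. The second inequality then gives $\{E_k/R_k\}\in\ell^2$. □

## B Proof of Lemma 4.2

Nonexpansiveness of $P_W$ and convexity of $\|\cdot\|^2$ give

$$
\|w_i^{k+1}-w\|^2\le\sum_ja_{ij}(k)\|w_j^k-w\|^2-2\alpha_k\langle g_i^k,u_i^k-w\rangle+\alpha_k^2G_k^2 .
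$$

Write

$$
\langle g_i^k,u_i^k-w\rangle=v_i^k\langle F(w'),w'-w\rangle+\langle g_i^k-v_i^kF(w'),w'-w\rangle+\langle g_i^k,u_i^k-w'\rangle .
$$

The first term is at least $v_i^k\Gamma(w',w)$ by Lemma 2.1(a). For the other two, use

$$
\|g_i^k-v_i^kF(w')\|\le E_k+CD_k,\qquad\|w'-w\|\le R_k+\|w-w^\circ\|,\qquad\|u_i^k-w'\|\le D_k .
$$

By Lemma 4.1, inequality (4.1) holds with its last term replaced by

$$
\theta_kR_k\big(R_k+\|w-w^\circ\|\big),\qquad\theta_k=C\alpha_k(\alpha_k+\varepsilon_k).
$$

The sequence $\theta_k$ is summable by the Cauchy–Schwarz inequality.

Take $w=w^\circ$ and use $\Gamma(w',w^\circ)\ge0$. This gives $V_{k+1}(w^\circ)\le V_k(w^\circ)+\theta_kR_k^2$, and hence $R_{k+1}^2\le(1+\theta_k)R_k^2$. So $R_k$ is bounded. By Lemma 4.1, $G_k$ is bounded and $D_k\to0$. Finally, (4.1) holds with $\sigma_k=C\theta_k$. □

## C Supporting Lemma

**Lemma C.1** Under Assumptions 2.1 and 2.2, (3.2) holds for some $\delta>0$. Moreover, there are $C$ and $\rho\in(0,1)$ such that, for all $k\ge s$,

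$$
\operatorname{diam}\big(A(k-1)\cdots A(s)\mathbf u\big)\le C\rho^{k-s}\operatorname{diam}\mathbf u,
$$

$$
\|B(k-1)\cdots B(s)\mathbf e\|_1\le C\rho^{k-s}\|\mathbf e\|_1\qquad\text{if }\textstyle\sum_ie_i=0 .
$$

Empty products are the identity.

*Proof* Let $N=mB_0$, and fix $j$ and $s$. Let $J_t$ be the set of $i$ for which $[A(s+t-1)\cdots A(s)]_{ij}\ge\eta^t$. Then $J_0=\{j\}$. If $l\in J_t$ and $(i,l)\in\mathcal E(s+t)$, then $i\in J_{t+1}$. By the self-loops, $J_t$ never shrinks. By Assumption 2.1, it gains an element in every $B_0$ steps until it contains all agents. The same argument applies to the matrices $B(k)$.

A product of $N$ consecutive matrices of either kind thus has the form $\eta^N\mathbf 1\mathbf 1^\top+U$ with $U\ge0$. The row sums of $U$ (for $A$) or its column sums (for $B$) equal $1-m\eta^N<1$. The first summand does not affect diameters, and it annihilates families with sum zero. So the product contracts the relevant quantity by the factor $1-m\eta^N$. A single matrix does not increase that quantity, and $B(k)$ preserves zero sums. This proves both inequalities.

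Finally, $v_i^k\ge\eta^k/m$ for $k\le N$ by the self-loops, and $v_i^k\ge\eta^N$ for $k\ge N$. Take $\delta=\eta^N/m$. □
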